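# k-node-disjoint hop-constrained survivable networks: integrality gaps and approximability for a single demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-node-disjoint hop-constrained network design problem asks for a cheapest subgraph in which every demand is joined by $k$ node-disjoint paths with at most $L$ edges. Diarrassouba, Mahjoub, Mahjoub and Yaman proved that the cut and path-cut inequalities, with their node versions, formulate the problem as an integer program for $L\le 3$. We strengthen this theorem to fractional points and to $L=4$. For one demand and nonnegative weights, the integrality gap of the formulation for $L=3$ is exactly $6/5$ if $k=2$ and exactly $4/3$ for every $k\ge3$. For $L=4$ it is at most $2$, and it tends to $2$ as $k$ grows. The proof gives a 2-approximation algorithm for one demand and $L=4$, a case known to be APX-hard. When $k$ is part of the input, no smaller constant ratio is achievable unless P = NP, even with weights 0 and 1. For $L=3$ we also separate the whole linear relaxation in polynomial time.

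**Keywords** Node-disjoint paths · Hop constraints · Polytope · Integrality gap · Separation · Approximation

## 1 Introduction

A telecommunication network withstands node failures when its terminals are linked by several disjoint routes. These routes are useful only if they are short, since every hop adds delay. The two requirements lead to the following model.

We are given a simple undirected graph $G=(V,E)$, weights $c\in\mathbb R_+^E$, a set $D$ of node pairs called *demands*, and integers $k,L\ge2$. An *$L$-st-path* is a path from $s$ to $t$ with at most $L$ edges. Distinct $st$-paths are *node-disjoint* if they share only $s$ and $t$. A *solution* is an edge set containing $k$ node-disjoint $L$-st-paths for each $(s,t)\in D$. The *k-node-disjoint hop-constrained network design problem* (kNDHP) asks for a solution of minimum weight.

### 1.1 Formulations for the node version

Diarrassouba, Mahjoub, Mahjoub and Yaman [11, Theorem 1] show that four families of cut inequalities give an integer programming formulation for $L\le3$ and every $k$. Their algorithm for $L=3$ separates two of these families at integer points only. Diarrassouba, Kutucu and Mahjoub [10] study the polytope for $k=2$. Huygens and Mahjoub [15] prove that the formulation is valid for $k=2$ and $L=4$, and show that it fails for $L=5$.

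Validity is closely related to a theorem of Lovász, Neumann-Lara and Plummer [18]. For nonadjacent $s,t$ and $L\le4$, the maximum number of node-disjoint $L$-st-paths equals the minimum number of inner nodes meeting all such paths. Validity for $L=4$ and every $k$ can be deduced from this, and we do not claim it as new. That theorem is unweighted, however, and does not bound the integrality gap.

### 1.2 Formulations for the edge version

For edge-disjoint paths, one demand and $L\le3$, the natural relaxation is integral. This is due to Dahl [8] for a single path, to Huygens et al. [16] for $k=2$, to Dahl et al. [9] for $L=2$, and to Bendali et al. [3] for $L=3$. We will see that the node version behaves differently already for $k=2$ and $L=3$.

### 1.3 Complexity for a single demand

Itai et al. [17] show that a maximum family of node-disjoint $L$-st-paths can be found in polynomial time for $L\le4$, and that this is NP-hard for $L\ge5$. Bley [4] proves that the weighted problem is NPO-complete for $L\ge5$. Bley and Neto [5] prove that it is polynomial for $L=3$ and APX-hard for $L=4$. To our knowledge, no constant-factor approximation was known for $L=4$.

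This paper determines the worst-case integrality gap of the formulation of [11] for one demand, and the best approximation ratio for $L=4$. Table 1 compares the results with earlier work.

**Table 1** The kNDHP with one demand

| Bound | Earlier results | This paper |
|---|---|---|
| $L=3$ | Integer formulation [11]; polynomial algorithm [5] | Gap $6/5$ for $k=2$ and $4/3$ for $k\ge3$; separation of fractional points |
| $L=4$ | Integer formulation [15, 18] | Gap at most $2$, tight as $k\to\infty$ |
| $L=4$ | APX-hard [5] | Ratio $2$ is achievable; ratio $2-\varepsilon$ is NP-hard |

We use the following notation. Unless stated otherwise, $D=\{(s,t)\}$ and $N=V\setminus\{s,t\}$. The graph $G\setminus Z$ arises by deleting the node set $Z$. For $F\subseteq E$, we write $x^F$ for its incidence vector and $x(F)=\sum_{e\in F}x(e)$. Paths are identified with their edge sets when convenient. An interval $[a,b)$ is empty if $a\ge b$.

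Section 2 recalls the formulation and states the main theorem. Sections 3 and 4 prove it for $L=3$ and $L=4$. Section 5 contains the hardness result, and Section 6 concludes.

## 2 Integer programming formulation

Consider a partition $(V_0,\dots,V_{L+1})$ of the nodes of a graph into nonempty sets, with $s\in V_0$ and $t\in V_{L+1}$. The edges joining classes $V_i,V_j$ with $|i-j|>1$ form an *$L$-st-path-cut* [8]. The *basic inequalities* of [11] are the following, where $Z$ ranges over the subsets of $N$ with $0\le|Z|\le k-1$:

$$x(C)\ge k-|Z|\quad\text{for every $st$-cut $C$ of } G\setminus Z,\tag{1}$$

$$x(C)\ge k-|Z|\quad\text{for every $L$-st-path-cut $C$ of } G\setminus Z,\tag{2}$$

$$0\le x(e)\le1\quad\text{for every } e\in E.\tag{3}$$

Let $Q(G,L)$ be the polytope they define, and let kNDHP$(G,L)$ be the convex hull of the incidence vectors of solutions.

The *integrality gap* $\gamma(k,L)$ is the infimum of the numbers $\rho\ge1$ with the following property: for every graph $G$ with one demand, every $x\in Q(G,L)$ and every $c\ge0$, some solution $F$ satisfies $c(F)\le\rho\,cx$. It is $\infty$ if no such number exists.

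**Theorem 1** *Let $k\ge2$.*

1. *$\gamma(k,2)=1$.*
2. *$\gamma(2,3)=6/5$, and $\gamma(k,3)=4/3$ for $k\ge3$.*
3. *$\gamma(k,4)\le2$, and $\gamma(k,4)\ge2-\frac{2}{k-1}$ for $k\ge3$. Hence $\sup_k\gamma(k,4)=2$.*
4. *$\gamma(k,L)=\infty$ for $L\ge5$.*

Parts 2 and 3 are new. Parts 1 and 4 are essentially known [9, 15, 18] and are included to complete the list. A standard argument (see [6]) turns the theorem into a polyhedral statement.

**Corollary 1** *Let $L\le4$ and $\rho=\gamma(k,L)$. For every $x\in Q(G,L)$, the vector with coordinates $\min\{1,\rho x(e)\}$ belongs to kNDHP$(G,L)$.*

*Proof* A hyperplane separating $\rho x$ from kNDHP$(G,L)+\mathbb R_+^E$ would have a nonnegative normal $c$, contradicting the definition of $\rho$. So some point $z$ of kNDHP$(G,L)$ satisfies $z(e)\le\min\{1,\rho x(e)\}$ for all $e$. Supersets of solutions are solutions, so each coordinate of $z$ can be raised to any value up to 1 without leaving the polytope. □

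For a 0–1 vector $x$, the corollary says that $x$ itself is a solution. Applied to each demand in turn, this special case contains the formulation theorems of [11] and, for node-disjoint paths, [15].

We now rewrite the relaxation. A pair $(Z,C)$ with $Z\subseteq N$ and $C\subseteq E$ is *blocking* if every $L$-st-path has a node in $Z$ or an edge in $C$.

**Lemma 1** *A vector $x\in[0,1]^E$ belongs to $Q(G,L)$ if and only if*

$$|Z|+x(C)\ge k\quad\text{for every blocking pair }(Z,C).\tag{4}$$

*A pair violating (4) yields a violated basic inequality in polynomial time.*

*Proof* The pairs in (1) are blocking. So are those in (2), because a path avoiding a path-cut advances by at most one class per edge.

Conversely, suppose that a blocking pair $(Z,C)$ violates (4), so that $|Z|\le k-1$. Delete $Z$ and $C$ from $G$. For $i=0,\dots,L$, let $V_i$ be the set of nodes at distance $i$ from $s$. Let $V_{L+1}$ consist of the other nodes of $V\setminus Z$; it contains $t$. If no class is empty, the path-cut of $G\setminus Z$ given by this partition is contained in $C$. If $V_i=\emptyset$, then $V_0\cup\dots\cup V_{i-1}$ defines an $st$-cut of $G\setminus Z$ contained in $C$. In both cases the corresponding inequality is violated. □

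A *packing* $y$ assigns a number $y_P\ge0$ to each $L$-st-path $P$, so that the paths through any node of $N$ have total value at most 1. Its *size*, *load* and *weight* are

$$|y|=\sum_Py_P,\qquad \operatorname{load}(y)=\sum_Py_Px^P,\qquad c(y)=\sum_Py_Pc(P).$$

**Lemma 2** *If a packing $y$ satisfies $|y|\ge k$ and $\operatorname{load}(y)\le x\le1$, then $x\in Q(G,L)$. In particular, if $st\notin E$ and $|y|\ge k$, then $Q(G,L)$ has a point of weight $c(y)$.*

*Proof* A blocking pair $(Z,C)$ meets every path of the packing, so $|y|\le|Z|+x(C)$. If $st\notin E$, every edge has an end in $N$, and hence $\operatorname{load}(y)\le1$. □

*Remark 1* In proving upper bounds we may assume $st\notin E$. Otherwise, replace $st$ by a path $(s,w,t)$ of the same total weight, and give both new edges the value $x(st)$. A blocking pair of the new graph contains $w$, $sw$ or $wt$. Replacing these elements by $st$ gives a blocking pair of $G$ and does not increase the left side of (4). So the new vector satisfies (4). Families of node-disjoint $L$-st-paths in the two graphs correspond to each other and have equal weights.

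*Proof of Theorem 1, parts 1 and 4* Let $L=2$ and $x\in Q(G,2)$. The 2-st-paths are pairwise node-disjoint. Put $y_P=\min_{e\in P}x(e)\le1$. Choosing a minimizing edge on each path gives a blocking pair with $Z=\emptyset$, so $|y|\ge k$. The $k$ cheapest paths therefore have total weight at most $c(y)\le cx$.

Let $L\ge5$. Take a path $(s,u,v,w,t)$ and the edge $uw$. Using new inner nodes, add an $sv$-path $R_1$ and a $vt$-path $R_2$, each with $L-2$ edges. The three $L$-st-paths $(s,u,w,t)$, $R_1\cup\{vw,wt\}$ and $\{su,uv\}\cup R_2$ have no edge or inner node common to all three. So the all-ones vector satisfies (4) for $k=2$.

Since $s$ and $t$ have degree 2, two node-disjoint $st$-paths must use both $R_1$ and $R_2$. These meet at $v$, so one of the two paths is $R_1\cup R_2$, which has $2L-4>L$ edges. Hence there is no solution. For larger $k$, add $k-2$ new $st$-paths with two edges. □

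## 3 The relaxation for L = 3

### 3.1 Extended formulation and separation

For $L=3$, Lemma 2 has a converse.

**Theorem 2** *A vector $x\in[0,1]^E$ belongs to $Q(G,3)$ if and only if some packing $y$ satisfies $|y|=k$ and $\operatorname{load}(y)\le x$. The separation problem for the system (1)–(3) with $L=3$ is solvable in polynomial time, with $k$ part of the input.*

*Proof* Sufficiency is Lemma 2. Let $\nu$ be the maximum size of a packing with load at most $x$. By duality, $\nu=\pi(N)+wx$ for some $\pi\in\mathbb R_+^N$ and $w\in\mathbb R_+^E$ such that, along every 3-st-path, the values of $\pi$ and $w$ sum to at least 1. We may assume $\pi\le1$.

For $v\in N$, reading $w$ as $\infty$ on missing edges, put

$$\alpha_v=\min\{w(sv),1-\pi_v\},\qquad \beta_v=\min\{w(vt),1-\pi_v\},$$

$$l_v=1-\beta_v-\pi_v,\qquad r_v=\alpha_v+\pi_v.$$

We have $\alpha_v+\pi_v+\beta_v\ge1$. This is immediate if one of the minima equals $1-\pi_v$, and otherwise it is the dual constraint of $(s,v,t)$. In the same way, $\alpha_u+\pi_u+w(uv)+\pi_v+\beta_v\ge1$ for both orientations of each edge $uv$ inside $N$. Thus

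$$0\le l_v\le\alpha_v\le r_v\le1,\qquad l_v-r_u\le w(uv).\tag{5}$$

For $\theta\in[0,1)$, let $Z_\theta=\{v\in N:\alpha_v\le\theta<r_v\}$. Let $C_\theta$ contain $st$, if present, and the following edges, where $u,v\in N$:

- $sv$, if $\theta\in[0,\alpha_v)$;
- $vt$, if $\theta\in[l_v,\alpha_v)\cup[r_v,1)$;
- $uv$, if $\theta\in[r_u,l_v)\cup[r_v,l_u)$.

This pair is blocking. Indeed, consider a 3-st-path with first inner node $u$ and last inner node $v$, possibly equal. If $u,v\notin Z_\theta$ and $su,vt\notin C_\theta$, then $r_u\le\theta<l_v$. By (5) we have $u\ne v$, and so $uv\in C_\theta$.

A node $v$ lies in $Z_\theta$ for a set of values $\theta$ of measure $\pi_v$. An edge $e$ lies in $C_\theta$ for a set of measure at most $w(e)$. For $st$, $sv$ and $vt$, the measures are $1$, $\alpha_v$ and $\beta_v$. For $uv$, (5) shows that at most one of the two intervals is nonempty, and that its length is at most $w(uv)$. Hence

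$$\int_0^1\bigl(|Z_\theta|+x(C_\theta)\bigr)\,d\theta\le\nu.$$

If $x\in Q(G,3)$, Lemma 1 gives $\nu\ge k$, and scaling gives a packing of size exactly $k$.

To separate a vector $x\in[0,1]^E$, solve the packing program, which has $O(|V|^2)$ variables and constraints. If $\nu\ge k$, then $x\in Q(G,3)$. Otherwise, one of the at most $3|N|+1$ distinct pairs $(Z_\theta,C_\theta)$ violates (4), and Lemma 1 applies. □

### 3.2 Upper bounds

Assume $st\notin E$. We use the known connection between 3-st-paths and matchings (see [5, 17]). Let $H$ be the multigraph whose nodes are those of $N$ and a copy $v'$ of each $v\in N$. It has an edge $uv$ for each path $(s,u,v,t)$ of $G$, and an edge $vv'$ for each path $(s,v,t)$. Matchings of $H$ are then families of node-disjoint 3-st-paths, and fractional matchings of $H$ are packings.

Let $M(H)$ be the convex hull of the matchings of $H$. We need three classical facts.

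- **(M1)** An extreme point of the fractional matching polytope has values in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form node-disjoint odd cycles [2].
- **(M2)** A fractional matching lies in $M(H)$ if and only if, for every odd node set $S$, its total value on the edges inside $S$ is at most $(|S|-1)/2$ [12].
- **(M3)** A point of $M(H)$ of integer size $k$ is a convex combination of matchings of size $k$.

To see (M3), take a representation minimizing the mean squared size. If two of its matchings differed in size by at least 2, an exchange along an augmenting path in their symmetric difference would lower that mean. So the sizes differ by at most 1, and they all equal $k$.

**Lemma 3** *The edges of an odd cycle of $H$ can be numbered consecutively as $P_0,\dots,P_{2m}$ so that, for the common node $v$ of $P_0$ and $P_{2m}$, the path $R=(s,v,t)$ exists in $G$ and $c(R)\le c(P_0)+c(P_{2m})$.*

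*Proof* The cycle lies in $N$. Orient each of its edges from the first to the last inner node of the corresponding path. As the cycle is odd, some node $v$ has one entering and one leaving edge. One of these two paths contains $vt$ and the other contains $sv$. □

**Theorem 3** *We have $\gamma(k,3)\le4/3$ for all $k\ge2$, and $\gamma(2,3)\le6/5$.*

*Proof* By Theorem 2, it suffices to compare the cheapest matching of size $k$ with the cheapest fractional matching of size $k$.

We claim that for every fractional matching $y$ there is $z\in M(H)$ with $|z|=|y|$ and $c(z)\le\frac43c(y)$. Together with (M3), this gives the first bound. By convexity, we may assume that $y$ is an extreme point.

Keep the edges of value 1. Number each odd cycle given by (M1) as in Lemma 3, and put

$$M=\{P_1,P_3,\dots,P_{2m-1}\},\qquad M'=\{P_2,P_4,\dots,P_{2m-2}\}.$$

Choose one of the matchings

$$M\cup\{R\},\qquad M,\qquad M'\cup\{P_0\},\qquad M'\cup\{P_{2m}\}$$

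with probabilities $\frac12,\frac16,\frac16,\frac16$. The expected size is $m+\frac12$, which is the size of $y$ on the cycle. The expected weight is

$$\tfrac23c(M)+\tfrac13c(M')+\tfrac12c(R)+\tfrac16\bigl(c(P_0)+c(P_{2m})\bigr)\le\tfrac23\sum_{i=0}^{2m}c(P_i).$$

The right side is $\frac43$ times the weight of $y$ on the cycle. The choices for all cycles and the edges of value 1 together form a matching. Its expected incidence vector is the required $z$.

Now let $k=2$. Let $y$ be a cheapest extreme point of the polytope of fractional matchings of size 2. If $y\in M(H)$, we are done by (M3). Otherwise (M2) fails for some $S$. Since $|y|=2$, we have $|S|=3$, and the value $\sigma$ of $y$ inside $S$ satisfies $1<\sigma\le\frac32$.

No degree constraint outside $S$ is tight, because $2-\sigma<1$. So the support of $y$ has at most four edges, and it can have four only if all three nodes of $S$ are tight. As $\sigma>1$, the support contains a triangle on $S$. As $\sigma<2$, it also contains an edge $P$ not inside $S$. These four edges are therefore the whole support, and the nodes of $S$ are tight.

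If $P$ had an end in $S$, summing the degrees over $S$ would give $2\sigma+(2-\sigma)=3$, that is, $\sigma=1$. Thus $P$ is disjoint from $S$, and all four values are $\frac12$.

Number the triangle as in Lemma 3. Choose $\{R,P_1\}$ with probability $\frac25$, and each of $\{P,P_0\}$, $\{P,P_1\}$, $\{P,P_2\}$ with probability $\frac15$. The expected weight is at most

$$\tfrac35\bigl(c(P)+c(P_0)+c(P_1)+c(P_2)\bigr)=\tfrac65c(y).\qquad\square$$

### 3.3 Lower bounds

*Proof of Theorem 1, part 2* It remains to show that Theorem 3 is tight. A *triangle gadget* has three new nodes $u,v,w$, edges $su,uv,vw,wt$ of weight 0, and edges $sv,vt,uw$ of weight 1. Its 3-st-paths are $(s,u,v,t)$, $(s,v,w,t)$ and $(s,u,w,t)$, each of weight 1, and $(s,v,t)$, of weight 2. Only the last two are node-disjoint, and together they weigh 3. Giving value $\frac12$ to the first three paths yields a packing of size $\frac32$ and weight $\frac32$.

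For $k=2$, take one gadget and a separate two-edge $st$-path of weight 2, which receives value $\frac12$. The packing has size 2 and weight $\frac52$, while every solution weighs at least 3.

For $k\ge3$, take two gadgets and $k-3$ separate two-edge $st$-paths of weight 0, each with value 1. The packing has size $k$ and weight 3. A solution needs two paths from one gadget and at least one from the other, so it weighs at least 4. Lemma 2 completes both cases. □

## 4 The relaxation for L = 4

### 4.1 The algorithm

Assume $st\notin E$. An edge $uv$ inside $N$, traversed from $u$ to $v$ by a 4-st-path, is preceded by $su$ or followed by $vt$. We charge it for the cheaper of these two edges and then drop the hop constraint.

For $v\in N$, let $\alpha_v=c(sv)$ and $\beta_v=c(vt)$, with value $\infty$ for a missing edge. Put $\alpha_s=\beta_t=0$. For each orientation $(u,v)$ of an edge with $u\ne t$ and $v\ne s$, define

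$$\tilde c(u,v)=c(uv)+\min\{\alpha_u,\beta_v\}.\tag{6}$$

Let $\widetilde G$ be the digraph on $V$ formed by the arcs of finite cost. The algorithm has two steps.

1. By a minimum cost flow computation, find $k$ node-disjoint $st$-dipaths of $\widetilde G$, of any length, with minimum total cost $\omega$. Put $\omega=\infty$ if there are no such dipaths.
2. Shorten each dipath by the next lemma, and return the union of the resulting paths.

**Lemma 4** *For every $st$-dipath $\widetilde P$ of $\widetilde G$, there is a 4-st-path $P$ of $G$ that uses only nodes of $\widetilde P$ and satisfies $c(P)\le\tilde c(\widetilde P)$.*

*Proof* Call an arc $(u,v)$ an *$s$-arc* if $v\ne t$ and $\alpha_u\le\beta_v$, and a *$t$-arc* otherwise. The first arc of $\widetilde P$ is an $s$-arc and the last is a $t$-arc. So some $s$-arc $(u,v)$ is followed by a $t$-arc $(v,w)$. Their total cost is

$$\alpha_u+c(uv)+c(vw)+\beta_w<\infty.$$

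Hence $(s,u,v,w,t)$, with $u$ omitted if $u=s$ and $w$ omitted if $w=t$, is a path of $G$ with exactly this weight. □

### 4.2 Upper bound

**Theorem 4** *For every $x\in Q(G,4)$ we have $\omega\le2cx$. Consequently $\gamma(k,4)\le2$, and the algorithm is a polynomial 2-approximation algorithm for the kNDHP with one demand and $L=4$.*

*Proof* Split each $v\in N$ into an entry node and an exit node, joined by an arc of capacity 1 and cost 0. Leave the other arcs uncapacitated. Write $l_v$ and $r_v$ for the potentials of the entry and exit nodes, and put $r_s=0$ and $l_t=\lambda$. The dual of the flow problem is

$$\max\Bigl\{k\lambda-\sum_{v\in N}\max\{0,r_v-l_v\}\ :\ l_v-r_u\le\tilde c(u,v)\text{ for all arcs }(u,v)\text{ of }\widetilde G\Bigr\}.\tag{7}$$

The zero vector is feasible, so the supremum in (7) equals $\omega$, also when $\omega=\infty$. We show that every feasible point has value at most $2cx$. We may assume $\lambda>0$. We may also assume $l_v\le r_v$ for all $v\in N$, since raising $r_v$ to $l_v$ preserves feasibility and the objective value.

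For $\theta\in[0,\lambda)$, let $Z_\theta=\{v\in N:l_v\le\theta<r_v\}$. Let $C_\theta$ consist of the following edges, where $u,v\in N$:

- $sv$, if $\theta\in[0,\alpha_v)\cup[r_v,r_v+\alpha_v)$;
- $vt$, if $\theta\in[\lambda-\beta_v,\lambda)\cup[l_v-\beta_v,l_v)$;
- $uv$, if $\theta\in[r_u+\alpha_u,l_v)\cup[r_u,l_v-\beta_v)$ for one of its orientations $(u,v)$.

*Claim 1. The pair $(Z_\theta,C_\theta)$ is blocking.*

Let $P$ be a 4-st-path avoiding $Z_\theta$. Each inner node $v$ of $P$ satisfies $r_v\le\theta$ or $\theta<l_v$, and $r_s\le\theta<l_t$. So $P$ has consecutive nodes $u,v$, in this order, with $r_u\le\theta<l_v$.

If $u=s$, then $\theta<l_v\le\alpha_v$ by (7), and $sv\in C_\theta$. If $v=t$, then $\theta\ge r_u\ge\lambda-\beta_u$, and $ut\in C_\theta$. Otherwise $u,v\in N$. Since $P$ has at most four edges, one of two cases occurs.

*Case 1: $su\in P$.* If $\theta<r_u+\alpha_u$, then $su\in C_\theta$. If not, $uv\in C_\theta$.

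*Case 2: $vt\in P$.* If $\theta\ge l_v-\beta_v$, then $vt\in C_\theta$. If not, $uv\in C_\theta$.

*Claim 2. Each edge $e$ belongs to $C_\theta$ for a set of values $\theta$ of measure at most $2c(e)$.*

This is clear for edges at $s$ or $t$. Let $e=uv$ lie inside $N$. The two intervals of the orientation $(u,v)$ are contained in $[r_u,l_v)$. Only one orientation can contribute, since otherwise $r_u<l_v\le r_v<l_u\le r_u$. If $[r_u+\alpha_u,l_v)$ is nonempty, then $\alpha_u$ is finite and $(u,v)$ is an arc of $\widetilde G$. By (6) and (7), the interval has length $l_v-r_u-\alpha_u\le c(uv)$. The same argument applies to $[r_u,l_v-\beta_v)$.

Lemma 1 and the two claims give

$$k\lambda\le\int_0^\lambda\bigl(|Z_\theta|+x(C_\theta)\bigr)\,d\theta\le\sum_{v\in N}(r_v-l_v)+2cx.$$

Thus $\omega\le2cx$, and in particular $\omega$ is finite. By Lemma 4, the algorithm returns $k$ node-disjoint 4-st-paths of total weight at most $\omega$. Taking for $x$ the incidence vector of an optimal solution gives the approximation ratio. □

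### 4.3 Lower bound

*Proof of Theorem 1, part 3* The upper bound is Theorem 4. Let $n=k-1\ge2$. Take nodes $s,t,p,q$ and $u_i,a_i,v_i$ for $i=1,\dots,n$. The edges $sa_i$ have weight 1. The other edges have weight 0 and are

$$su_i,\ u_ia_i,\ a_iv_i,\ v_it,\ a_ip\quad(1\le i\le n),\qquad u_jv_i\quad(i<j),\qquad pq,\ qt.$$

Put $\eta=1/(n-1)$ and assign

- value $1-\eta$ to $(s,u_i,a_i,v_i,t)$ for $1\le i\le n$;
- value $\eta$ to $(s,a_i,p,q,t)$ and to $(s,u_{i+1},v_i,t)$ for $1\le i<n$;
- value $\eta$ to $(s,a_n,v_n,t)$.

Each inner node carries at most 1. This packing has size $n(1-\eta)+2+\eta=k$ and weight $n/(n-1)$.

Suppose that an edge set $F$ has no edge of weight 1 other than possibly $sa_i$. Delete the $n$ nodes

$$Z=\{v_1,\dots,v_{i-1},a_i,u_{i+1},\dots,u_n\}.$$

In what remains of $(V,F)$, the nodes at distance 1 from $s$ are among $u_1,\dots,u_i$. Those at distance 2 are among $a_1,\dots,a_{i-1}$, and only $p$ can be at distance 3. None of these is adjacent to $t$. So $Z$ meets every 4-st-path in $F$, and $F$ is not a solution.

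Every solution therefore weighs at least 2. By Lemma 2, $\gamma(k,4)\ge2(n-1)/n=2-2/(k-1)$. □

## 5 Hardness of approximation for L = 4

We now show that the factor 2 is also a limit for polynomial algorithms. The reduction passes through a problem on coloured digraphs.

### 5.1 Coloured dipaths

A *coloured network* is an acyclic digraph $\Gamma=(U,A)$ with a source $o$, a sink $d\ne o$, and a colour on each arc. A *route* is an $od$-dipath.

Couëtoux et al. [7] show, by a self-reduction, that the maximum number of colours on a dipath has no constant-factor approximation unless P = NP. We need a version that also controls the length of the routes. Our proof combines set systems in the style of Lund and Yannakakis [19] and Feige [13] with recursive substitution, an idea used in [7] and by Halperin and Krauthgamer [14].

A *label cover* instance consists of a bipartite multigraph $(X\cup Y,B)$ without isolated nodes, a finite alphabet $\Sigma$, and a map $\pi_b:\Sigma\to\Sigma$ for each $b\in B$. A labelling $f:X\cup Y\to\Sigma$ *satisfies* the edge $b=zz'$, with $z\in X$ and $z'\in Y$, if $\pi_b(f(z))=f(z')$.

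We use the following consequence of the PCP theorem [1] and parallel repetition [20]. For every $\delta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most $\delta|B|$ edges.

**Lemma 5** *Fix $\varepsilon\in(0,1)$. Given a coloured network with $m$ colours in which every route has $m$ arcs, it is NP-hard to distinguish between the following cases:*

*(a) some route contains every colour exactly once;*

*(b) every route contains at most $\varepsilon m$ colours.*

*Proof* Take a label cover instance, with $\delta$ to be fixed below. Let $K=B\times\{0,1\}^\Sigma$. For $\sigma\in\Sigma$, put

$$K(z,\sigma)=\{(b,\varphi)\in K: z\in b,\ \varphi(\pi_b(\sigma))=0\}\quad\text{for }z\in X,$$

$$K(z,\sigma)=\{(b,\varphi)\in K: z\in b,\ \varphi(\sigma)=1\}\quad\text{for }z\in Y.$$

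For each pair $(z,\sigma)$, form a dipath with one arc of each colour in $K(z,\sigma)$. Join the dipaths belonging to the same $z$ in parallel, and join the resulting blocks in series. Call this network $\Gamma_1$.

The routes of $\Gamma_1$ correspond to the labellings. Each has $\sum_z\deg(z)2^{|\Sigma|-1}=|K|$ arcs. If a labelling satisfies every edge, its route contains each colour exactly once.

Let $\Gamma_0$ be a single arc, coloured with the empty word. Obtain $\Gamma_{h+1}$ from $\Gamma_1$ by replacing each arc, of colour $\kappa$ say, with a copy of $\Gamma_h$ whose colours are prefixed by $\kappa$. Then $\Gamma_h$ has colour set $K^h$, and all its routes have $m=|K|^h$ arcs. For fixed $h$ and $\Sigma$, it can be built in polynomial time. If some labelling satisfies every edge, induction gives (a).

Suppose now that every labelling satisfies at most $\delta|B|$ edges. Define $q_0=0$ and $q_{h+1}=\bigl(\frac{1+q_h}{2}\bigr)^2$, and use the convention $0^0=1$.

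*Claim. Any $j\ge0$ routes of $\Gamma_h$, not necessarily distinct, together miss at least a fraction $q_h^{\,j}-5^h\delta j^2$ of the colours.*

This is clear for $h=0$. Consider $j$ routes of $\Gamma_{h+1}$. They project to routes of $\Gamma_1$, and hence to labellings $f_1,\dots,f_j$. For $\kappa=(b,\varphi)$ with $b=zz'$, the number of times the projected routes use colour $\kappa$ is

$$n_\kappa=|\{i:\varphi(\pi_b(f_i(z)))=0\}|+|\{i:\varphi(f_i(z'))=1\}|\le2j.$$

After removal of the prefix, the colours met with prefix $\kappa$ are those of $n_\kappa$ routes of $\Gamma_h$. By induction, the fraction of all colours missed is at least

$$\frac1{|K|}\sum_{\kappa\in K}q_h^{\,n_\kappa}-4\cdot5^h\delta j^2.\tag{8}$$

Call $b=zz'$ *good* if $\pi_b(f_i(z))\ne f_{i'}(z')$ for all $i,i'$. For each pair $(i,i')$, the labelling equal to $f_i$ on $X$ and to $f_{i'}$ on $Y$ satisfies at most $\delta|B|$ edges. So at most $\delta j^2|B|$ edges are not good.

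Fix a good edge $b$. Let $\mu_\sigma$ be the total number of occurrences of $\sigma$ in the two lists $(\pi_b(f_i(z)))_i$ and $(f_i(z'))_i$. No symbol occurs in both lists. Thus, for uniformly random $\varphi$, the symbols contribute to $n_{(b,\varphi)}$ independently, and $\sigma$ contributes $0$ or $\mu_\sigma$ with equal probability. By convexity,

$$\mathbb E_\varphi\bigl[q_h^{\,n_{(b,\varphi)}}\bigr]=\prod_{\sigma\in\Sigma}\frac{1+q_h^{\,\mu_\sigma}}2\ \ge\ \prod_{\sigma\in\Sigma}\Bigl(\frac{1+q_h}2\Bigr)^{\mu_\sigma}=q_{h+1}^{\,j}.$$

Hence (8) is at least $q_{h+1}^{\,j}-(1+4\cdot5^h)\delta j^2$, which proves the claim.

Finally, $q_h\le1$ and $q_{h+1}-q_h=(1-q_h)^2/4$, so $q_h\to1$. Choose $h$ with $q_h\ge1-\varepsilon/2$, and then put $\delta=\varepsilon/(2\cdot5^h)$. Both depend only on $\varepsilon$. The claim with $j=1$ gives (b). □

### 5.2 Reduction to the kNDHP

Let $\Gamma=(U,A)$ be a coloured network with $m$ colours, and let $\kappa(e)$ denote the colour of arc $e$. We build a graph $G$. Besides $s$ and $t$, it has

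- nodes $u_e,a_e,b_e,v_e$ for each $e\in A$;
- a node $w_i$ for each colour $i$;
- a node $p^+$ for each $p\in U\setminus\{d\}$, and a node $p^-$ for each $p\in U\setminus\{o\}$.

The edges $sa_e$, for $e\in A$, have weight 1. The other edges have weight 0 and are

- $su_e,\ u_ea_e,\ a_ev_e,\ v_et,\ u_ew_{\kappa(e)},\ p^+v_e,\ a_eb_e,\ b_eq^-$ for each arc $e=(p,q)$;
- $w_it$ for each colour $i$;
- $sp^+,\ p^+p^-,\ p^-t$ for each $p\in U$, whenever both ends exist.

Set $L=4$ and $k=|A|+m+|U|-1$, which is the degree of $t$.

**Lemma 6** *(i) If some route contains each colour exactly once, there is a solution of weight $m$.*

*(ii) For every solution $F$, the set $S=\{e\in A:sa_e\in F\}$ contains a route and an arc of every colour.*

*Proof* (i) For each arc $e=(p,q)$ of the route, take the paths

$$(s,p^+,v_e,t),\qquad(s,a_e,b_e,q^-,t),\qquad(s,u_e,w_{\kappa(e)},t).$$

For each other arc $e$, take $(s,u_e,a_e,v_e,t)$. For each $p\in U$ off the route, take $(s,p^+,p^-,t)$. These paths are node-disjoint, one ends through each neighbour of $t$, and their total weight is $m$.

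(ii) Fix $k$ node-disjoint 4-st-paths in $F$. Every neighbour of $t$ is the last inner node of one of them, and so it occurs nowhere else. Inspecting the adjacencies leaves the following possibilities.

- The path through $v_e$, for $e=(p,q)$, is $(s,u_e,a_e,v_e,t)$, $(s,a_e,v_e,t)$ or $(s,p^+,v_e,t)$.
- The path through $q^-$ is $(s,q^+,q^-,t)$, or $(s,a_e,b_e,q^-,t)$ for an arc $e$ entering $q$.
- The path through $w_i$ contains $u_e$ for an arc $e$ of colour $i$.

Let $A_1$ be the set of arcs $e=(p,q)$ for which $(s,a_e,b_e,q^-,t)$ is used. Let $A_2$ be the set of those for which $(s,p^+,v_e,t)$ is used. Clearly $A_1\subseteq S$. If $e\in A_1$, the path through $v_e$ cannot use $a_e$, so $A_1\subseteq A_2$.

Suppose that $j$ paths of the form $(s,p^+,p^-,t)$ are used. Counting the nodes $p^-$ gives $|A_1|=|U|-1-j$. Counting the nodes $p^+$ gives $|A_2|\le|U|-1-j$. Therefore

$$A_1=A_2\subseteq S.\tag{9}$$

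There is no node $d^+$, so an arc of $A_1$ enters $d$. If $e=(p,q)\in A_1$ and $p\ne o$, then $p^+$ lies on the path through $v_e$, and so an arc of $A_1$ enters $p$. Since $\Gamma$ is acyclic, tracing these arcs backwards yields a route in $S$.

For a colour $i$, let $u_e$ with $\kappa(e)=i$ lie on the path through $w_i$. The path through $v_e$ avoids $u_e$. So either it uses $sa_e$, or $e\in A_2$. By (9), $e\in S$ in both cases. □

**Theorem 5** *Consider the kNDHP with one demand, $L=4$, weights in $\{0,1\}$, and $k$ part of the input. For every fixed $\varepsilon\in(0,1)$, given a feasible instance and a positive integer $m$, it is NP-hard to distinguish optimum at most $m$ from optimum at least $(2-\varepsilon)m$. Hence, unless P = NP, no polynomial algorithm has a constant approximation ratio smaller than 2.*

*Proof* Apply the construction to the networks of Lemma 5. In case (a), Lemma 6(i) gives a solution of weight $m$.

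In case (b), let $F$ be any solution. By Lemma 6(ii), the set $S$ contains the $m$ arcs of a route. It also contains a further arc for each colour missed by that route, and there are at least $(1-\varepsilon)m$ such colours. So $c(F)=|S|\ge(2-\varepsilon)m$.

An infeasible instance can arise only in case (b). The algorithm of Section 4.1 detects it, and it can then be replaced by a fixed feasible instance with $m=1$ and optimum 2. □

**Corollary 2** *Let $\rho<2$. Unless P = NP, no relaxation of the kNDHP with one demand and $L=4$ is solvable in polynomial time, with $k$ part of the input, and has integrality gap at most $\rho$ on all instances.*

*Proof* Choose $\varepsilon\in(0,1)$ with $\rho<2-\varepsilon$. The value of such a relaxation would be at most $m$ in the first case of Theorem 5, and greater than $m$ in the second. □

## 6 Conclusion

We have measured how well the basic inequalities describe the kNDHP polytope for one demand. Taken over all $k$, the integrality gap is $1$, $4/3$ and $2$ for $L=2$, $3$ and $4$, and it is infinite for larger $L$. For $L=3$, the whole relaxation can be separated in polynomial time. For $L=4$, one minimum cost flow gives a solution within a factor 2 of the linear programming bound. Unless P = NP, no polynomial algorithm or polynomially solvable relaxation achieves a smaller constant for all $k$.

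Our results leave open the exact value of $\gamma(k,4)$ for a fixed $k$. With several demands, Theorem 2 and Corollary 1 apply to each demand separately, but they do not determine the gap of the joint problem.
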